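# Central Limit Theorems for K-means and ReLU Networks in Growing Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sampling distribution of $K$-means centers and of the weights of one-hidden-layer ReLU networks, when the number of parameters $d$ grows with the sample size $N$. Both losses are nonconvex and have discontinuous gradients. We prove that linear contrasts of any local minimizer near the target are asymptotically normal once $d^2\log^6N=o(N)$, whereas the usual uniform convergence argument needs $d^3\ll N$. The result also covers locally initialized Lloyd's algorithm and gradient descent, and it justifies bootstrap confidence intervals. It follows from an expansion for general estimating equations that assumes no convexity, continuity or regression structure. We prove the expansion by chaining along a differentially private path. Finally, we show that the exponent $2$ is optimal. When $d^2\gg N\log^4N$, a well-conditioned $2$-means problem has two consistent local minimizers whose first coordinates are an unbounded number of standard errors apart.

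## 1 Introduction

Many widely used learning methods minimize a loss that is neither convex nor differentiable. Clustering by $K$-means assigns each point to its nearest center, and a ReLU network switches each neuron on or off. In both cases the gradient jumps when a sample crosses a boundary. Much is known about the estimation error of these methods (Levrard, 2015; Lu and Zhou, 2016; Zhang et al., 2019). Attaching an error bar to a single parameter requires a central limit theorem as well.

In fixed dimension such theorems are classical (Pollard, 1982; Pakes and Pollard, 1989). In growing dimension, one line of research treats smooth losses and finds that $d^2\ll N$ is the right condition (Portnoy, 1988; Lin et al., 2024). Another treats convex losses with discontinuous gradients and requires roughly $d^3\ll N$ (Welsh, 1989; He and Shao, 2000; Belloni et al., 2019). The extra factor comes from bounding the linearization remainder uniformly over the parameter, which gives the order $(d/N)^{3/4}$.

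We consider losses that are both nonsmooth and nonconvex. Our main examples, with inputs $x\in\mathbb R^m$ and $d=Km$ parameters, are

$$\ell(\theta;x)=\tfrac12\min_{j\in[K]}\|x-\mu_j\|^2,\qquad \theta=(\mu_1,\dots,\mu_K),\tag{1.1}$$

$$\ell(\theta;x,y)=\tfrac12\big(f_\theta(x)-y\big)^2,\qquad f_\theta(x)=\sum_{j=1}^K(w_j^\top x)_+,\quad \theta=(w_1,\dots,w_K).\tag{1.2}$$

Let $\theta^*$ be a nondegenerate population minimizer, let $\hat\theta$ be a nearby local minimizer of the empirical loss, and fix a unit vector $v$. We ask how large $d$ can be if $\sqrt N\,v^\top(\hat\theta-\theta^*)$ is to remain asymptotically normal. To our knowledge, this question was open for both losses. Our contributions are as follows.

- For general estimating equations with discontinuous terms, we bound the linearization remainder in any fixed direction by $\widetilde O(d/N+d^{1/4}N^{-3/4})$. The bound holds simultaneously for all approximate solutions in a ball of constant radius.

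- We deduce central limit theorems and bootstrap validity for (1.1) and (1.2) when $d^2\log^6N=o(N)$. They apply to all nearby local minimizers, and to Lloyd's algorithm and gradient descent after $O(\log N)$ steps on the same data.

- We show that the quadratic condition is optimal for $K$-means, up to logarithms. The obstruction is that the local minimizers near $\theta^*$ can spread over a width of nearly $d/N$ in a fixed coordinate, so no common centering works for all of them.

Section 2 reviews earlier work, and Section 3 gives the assumptions and the algorithm. The results are stated in Section 4 and proved in Section 5. Section 6 concludes, and the appendices prove the supporting statements.

**Notation.** We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean and spectral norms. The closed ball of radius $\rho$ around $\theta^*$ is $\mathcal B_\rho$. The projection onto the centered ball of radius $M$ is $\mathrm{clip}_M$. A random vector $x$ is $L_0$-sub-Gaussian if $\mathbb E\exp((u^\top x)^2/L_0^2)\le2$ for all unit $u$. The letters $c,C$ denote positive constants that depend only on the constants in the assumptions. We take $N\ge3$, assume that the suprema below are measurable, and set

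$$r=\sqrt{\frac{d\log N}{N}},\qquad s=\frac{d\log^2N}{N},\qquad \Delta_N=\frac{d\log^3N}{N}+\frac{d^{1/4}\log^{5/4}N}{N^{3/4}}.$$

## 2 Related Work

Pollard (1982) proved the central limit theorem for $K$-means in fixed dimension, assuming a regular density and a positive definite Hessian. Levrard (2015) bounded the excess risk in Hilbert spaces, and Lu and Zhou (2016) bounded the clustering error of Lloyd's algorithm for separated mixtures. For one-hidden-layer networks, Zhong et al. (2017) bounded the population Hessian from below. Zhang et al. (2019) proved uniform convergence of the ReLU gradient and deduced that gradient descent reaches error $\widetilde O(\sqrt{d/N})$. Our Lemma 5.2 is a localized version of their covering argument, which builds on Mei et al. (2018). These nonasymptotic results do not give limit distributions.

For smooth estimating equations, the closest work is Lin et al. (2024). They establish the quadratic threshold, and go beyond it with the jackknife, assuming that each term is three times differentiable. For discontinuous equations, the closest general theory is that of He and Shao (2000), with its cubic condition. He et al. (2023) reach $d^{8/3}\ll N$ in quantile regression by smoothing the loss. Volgushev et al. (2019) obtain sharp bounds on the mean of the quantile regression remainder, in fixed dimension and for local bases.

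Differential privacy (Dwork et al., 2006) is known to imply generalization (Dwork et al., 2015; Bassily et al., 2016), including in variance-sensitive forms (Feldman and Steinke, 2017). Lemma 5.4 is a statement of this kind, and its proof takes the posterior viewpoint of Jung et al. (2020). Geometrically decreasing noise is used in private optimization by Feldman et al. (2020), and noisy Newton steps by Avella-Medina et al. (2023). Asadi et al. (2018) combine chaining with mutual information. We instead give each link of a chain its own privacy level. The estimators that we analyze are not private, and the noise appears only in the proof.

Lloyd's algorithm has extra fixed points because each sample attracts its own center (Telgarsky and Vattani, 2010), an effect that is strong in high dimension (Silva-Sánchez and Lederman, 2025). Wang et al. (2026) show that nonsmooth empirical losses can have local minimizers near population saddles. Our lower bound concerns a population minimizer, and it shows that self-attraction affects inference already when $d$ is about $\sqrt N$.

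## 3 Problem Setup and Algorithm

Let $z,z_1,\dots,z_N$ be i.i.d., and let $g(\theta;z)\in\mathbb R^d$ be measurable. Define

$$\hat g(\theta)=\frac1N\sum_{i=1}^Ng(\theta;z_i),\qquad G(\theta)=\mathbb E\,g(\theta;z),\qquad Z(\theta)=\hat g(\theta)-G(\theta).$$

**Assumption 3.1.** There are $L\ge1$ and an invertible matrix $H$ such that the following hold for all $\theta,\theta'\in\mathcal B_{1/L}$, unit vectors $u$ and $\zeta\in(0,1]$. The suprema are over $\theta''\in\mathcal B_{1/L}$.

(a) $\|G(\theta)-H(\theta-\theta^*)\|\le L\|\theta-\theta^*\|^2$ and $\|H^{-1}\|\le L$.

(b) $\mathbb E\exp\big(\sup_{\|\theta''-\theta\|\le1/d}|u^\top g(\theta'';z)|/L\big)\le2$.

(c) $\mathbb E|u^\top(g(\theta;z)-g(\theta';z))|\le L\|\theta-\theta'\|$.

(d) $\mathbb E\sup_{\|\theta''-\theta\|\le\zeta}\|g(\theta'';z)-g(\theta;z)\|\le Ld^2\zeta$.

Conditions (c) and (d) allow $g$ to jump, as long as a small move of $\theta$ rarely triggers a jump. The map $g$ need not be a gradient. The assumption remains true when $L$ is increased, and it implies $G(\theta^*)=0$ and $\|H\|\le L$.

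For the examples we fix $K$ and a constant $L_0\ge1$. The *density of $x$ along a subspace* is the conditional density of the projection of $x$ on that subspace, given the orthogonal component.

For $K$-means, the $j$-th block of $g$ is $(\mu_j-x)\mathbb 1\{\mu_j\text{ is the center nearest to }x\}$, with ties broken by index. Let $e_{jk}$ be the unit vector along $\mu_j^*-\mu_k^*$, and let $t_{jk}=e_{jk}^\top(\mu_j^*+\mu_k^*)/2$.

**Assumption 3.2 ($K$-means).** The input is $L_0$-sub-Gaussian and $G(\theta^*)=0$. For distinct indices $j,k,l$:

(i) $\|\mu_j^*\|\le L_0$ and $\|\mu_j^*-\mu_k^*\|\ge1/L_0$.

(ii) The density of $x$ along $e_{jk}$ is at most $L_0$, and it is $L_0$-Lipschitz within distance $1/L_0$ of $t_{jk}$.

(iii) $|e_{jk}^\top e_{jl}|\le1-1/L_0$, and the density of $x$ along the span of $e_{jk},e_{jl}$ is at most $L_0$.

Moreover, the population Hessian $H$ at $\theta^*$, whose existence is shown in Appendix B, satisfies $H\succeq I/L_0$.

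The density conditions hold, for example, for Gaussian mixtures whose component covariances are bounded below.

For networks, $g=(f_\theta(x)-y)\phi(\theta;x)$, where $\phi(\theta;x)$ has blocks $\mathbb 1\{w_j^\top x\ge0\}x$.

**Assumption 3.3 (ReLU network).** We have $y=f_{\theta^*}(x)+\epsilon$, where $x$ and $\epsilon$ are independent and $L_0$-sub-Gaussian, and $\mathbb E\epsilon=0$. Each $\|w_j^*\|$ lies in $[1/L_0,L_0]$, and the density of $x$ along $w_j^*$ is at most $L_0$. Moreover, $H=\mathbb E\,\phi(\theta^*;x)\phi(\theta^*;x)^\top\succeq I/L_0$.

Suppose $x$ is standard Gaussian and $[w_1^*,\dots,w_K^*]$ has rank $K$. Then the smallest eigenvalue of $H$ is bounded below in terms of $K$ and the condition number of that matrix (Zhong et al., 2017; see Lemma A.1 of Zhang et al., 2019).

**Algorithm 1** Preconditioned Gradient Descent

**Input:** initial point $\theta^0$; matrices $\hat A(\theta)$; iteration number $T$.
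**for** $t=1,\dots,T$ **do** $\ \theta^t=\theta^{t-1}-\hat A(\theta^{t-1})\hat g(\theta^{t-1})$
**Output:** $\theta^T$.

Gradient descent has $\hat A=\eta I$. Lloyd's algorithm has a block diagonal $\hat A(\theta)$ with blocks $I/\hat p_j(\theta)$, where $\hat p_j(\theta)$ is the fraction of the sample in cell $j$. We call $\hat A$ *admissible* if $H$ is symmetric and there is a symmetric matrix $A$ with

$$I/L\preceq A\preceq H^{-1},\qquad \|\hat A(\theta)-A\|\le L(\|\theta-\theta^*\|+r)\quad\text{on }\mathcal B_{1/L}.\tag{3.1}$$

## 4 Main Theory

Our main theorem linearizes all approximate solutions at once. Throughout, $\rho=1/(16L^2)$.

**Theorem 4.1.** Under Assumption 3.1 there are $c_1,c_2$, depending only on $L$, with the following property. Let $N\ge c_1d\log^3N$ and fix a unit vector $v$. With probability at least $1-N^{-10}$, every $\theta\in\mathcal B_\rho$ satisfies

$$\big|v^\top\big(\theta-\theta^*+H^{-1}\hat g(\theta^*)\big)\big|\le c_2\big(\|\hat g(\theta)\|+\Delta_N\big).\tag{4.1}$$

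The next theorem shows that $\|\hat g(\theta)\|$ is negligible at the points of interest.

**Theorem 4.2.** Under the same conditions there are $c_3,c_4,c_5>0$, depending only on $L$, such that the following hold with probability at least $1-N^{-10}$.

(i) Suppose each $\ell(\cdot;z)$ is locally Lipschitz, with gradient $g(\cdot;z)$ almost everywhere. Then every Clarke stationary point $\theta\in\mathcal B_\rho$ of the empirical loss satisfies $\|\hat g(\theta)\|\le c_3s$. In particular, this holds for every local minimizer in $\mathcal B_\rho$.

(ii) Suppose $\hat A$ is admissible. For every $\theta^0\in\mathcal B_{c_4}$ and $T\ge c_5\log N$, Algorithm 1 returns $\theta^T\in\mathcal B_\rho$ with $\|\hat g(\theta^T)\|\le c_3s$.

**Remark 4.3.** The initial point in (ii) may depend on the data. Applying (4.1) to the $d$ coordinate vectors bounds the remainder in $\ell_\infty$ norm by $C\Delta_N$ at all points covered by Theorem 4.2. For $d=1$, $\Delta_N$ has the classical order $N^{-3/4}$ of the sample quantile remainder (Kiefer, 1967), up to logarithms.

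Write $\sigma_v^2=\mathrm{Var}(v^\top H^{-1}g(\theta^*;z))$. For the bootstrap, let $\hat g^\flat(\theta)=N^{-1}\sum_i\omega_ig(\theta;z_i)$, with independent weights $\omega_i$ uniform on $\{0,2\}$. This amounts to refitting on a random half of the sample.

**Corollary 4.4.** Assume the conditions of Theorem 4.1 and $\sigma_v^2\ge1/L$. Let $\hat\theta$ satisfy $\hat\theta\in\mathcal B_\rho$ and $\|\hat g(\hat\theta)\|\le c_3s$ with probability at least $1-p$. With $\Phi$ the standard normal distribution function,

$$\sup_t\Big|\mathbb P\big(\sqrt N\,v^\top(\hat\theta-\theta^*)\le\sigma_vt\big)-\Phi(t)\Big|\le C\Big[\frac{d\log^3N}{\sqrt N}+\Big(\frac{d\log^5N}{N}\Big)^{1/4}\Big]+p.$$

Suppose further that $d^2\log^6N=o(N)$ and $p\to0$. If $\|\hat\theta^\flat-\theta^*\|=o_P(1)$ and $\|\hat g^\flat(\hat\theta^\flat)\|=O_P(s)$, then the law of $\sqrt N\,v^\top(\hat\theta^\flat-\hat\theta)/\sigma_v$ given the data converges in probability to the standard normal law.

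**Proposition 4.5.** Each of Assumptions 3.2 and 3.3 implies Assumption 3.1, with $L$ depending only on $L_0$ and $K$. Gradient descent with step size $\eta\le1/\|H\|$ is admissible once $L\ge1/\eta$. Under Assumption 3.2 and $N\ge Cd\log N$, Lloyd's algorithm is admissible with probability at least $1-N^{-10}$.

**Remark 4.6.** Thus Pollard's limit theorem extends, contrast by contrast, to $d^2\log^6N=o(N)$. For networks, $\sigma_v^2=\mathrm{Var}(\epsilon)\,v^\top H^{-1}v$. With Gaussian noise this is the inverse Fisher information, so gradient descent attains the Cramér–Rao variance in every fixed direction.

Our last result shows that the exponent cannot be improved.

**Theorem 4.7.** Let $x=(U,aw)\in\mathbb R^{1+n}$, where $U$ is uniform on $[-1,1]$, $w\sim N(0,I_n)$ is independent of $U$, and $a=1/\log N$. Let $K=2$, so that $d=2n+2$, and let $\mu_\pm^*=(\pm\frac12,0)$. Let $v$ select the first coordinate of $\mu_+$. For $N\ge8$, Assumption 3.2 holds with an absolute constant $L_0$, and $\sigma_v^2\ge1/6$.

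Suppose $n\le N$ and $n^2/(N\log^4N)\to\infty$. With probability tending to one, the empirical loss has two strict local minimizers $\theta',\theta''$, both within $o(1)$ of $\theta^*$ and both fixed by Lloyd's algorithm, such that

$$v^\top(\theta'-\theta^*)\ge\frac{n}{10N\log^2N},\qquad v^\top(\theta''-\theta^*)\le-\frac{n}{10N\log^2N}.$$

**Remark 4.8.** After multiplication by $\sqrt N$, the two errors tend to $+\infty$ and $-\infty$. For smooth losses the quadratic barrier is a deterministic bias, which can be subtracted (Lin et al., 2024). Here no common correction works for both minimizers. The theorem makes no claim about the global minimizer.

## 5 Proof of the Main Theory

The difficulty is to bound $u^\top(Z(\theta)-Z(\theta^*))$ at a point $\theta$ that depends on the data. We join $\theta^*$ to an approximate solution by a path whose $k$-th step has length of order $r_k$. That step can be chosen with privacy level of order $s/r_k$. Reusing the data then biases its increment by the product of these two numbers, which is of order $s$ at every scale.

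**Definition 5.1.** Let $O$ be a random vector with a positive bounded density $p(o\mid S)$ given the sample $S=(z_1,\dots,z_N)$. We call $O$ *$\varepsilon$-private* if
$$\int\big(p(o\mid S)-e^\varepsilon p(o\mid S')\big)_+\,do\le N^{-40}$$
whenever $S$ and $S'$ differ in one entry.

We use four lemmas, which are proved in Appendix A. The first is a localized uniform convergence bound. The next two create and exploit privacy, and the last is for Theorem 4.7.

**Lemma 5.2.** Under the conditions of Theorem 4.1, with probability at least $1-N^{-20}$, we have $\|\hat g(\theta^*)\|\le C_1r$ and
$$\|Z(\theta)-Z(\theta')\|\le C\big(\sqrt{s\|\theta-\theta'\|}+s\big)\quad\text{for all }\theta,\theta'\in\mathcal B_{1/L}.$$

**Lemma 5.3.** Let $o_j=F_j(o_1,\dots,o_{j-1};S)+\tau_j\xi_j$, with independent standard Gaussian vectors $\xi_j$. Suppose that changing one sample moves each $F_j$ by at most $D$. Then $(o_1,\dots,o_k)$ is $(\beta^2/2+\beta\sqrt{80\log N})$-private, where $\beta^2=\sum_{j\le k}D^2/\tau_j^2$.

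**Lemma 5.4.** Let $O$ be $\varepsilon$-private with $\varepsilon\le1$.

(i) If $\mathbb P((o,z)\in E)\le N^{-40}$ for every $o$, then $\mathbb P((O,z_i)\in E)\le5N^{-40}$ for every $i$.

(ii) If $|f|\le b$ and $\mathbb E_z|f(o,z)|\le q$ for every $o$, then with probability at least $1-N^{-20}$,
$$\Big|\frac1N\sum_if(O,z_i)-\mathbb E_zf(O,z)\Big|\le C\Big(\varepsilon q+\sqrt{\frac{qb\log N}N}+\frac{b\log N}N\Big).$$

**Lemma 5.5.** In the asymptotic setting of Theorem 4.7, let $\alpha=2a^2$ and $\gamma=\alpha n/N$. Let $\lambda$ be the power of two in $(\gamma/8,\gamma/4]$. For each $\omega\in\{\pm1\}$ there are data-dependent labels $y_i\in\{\pm1\}$ such that, with $b=\frac\alpha N\sum_iy_iw_i$ and $\bar w=\frac1N\sum_iw_i$,
$$\mathbb P\Big(\min_iy_i(U_i+b^\top w_i)\ge\tfrac23\gamma\Big)\to1,$$
$$\max_i|b^\top w_i|=o_P(\sqrt\gamma),\qquad b^\top\bar w=o_P(\gamma),\qquad\frac1N\sum_iy_i=\omega\lambda+o_P(\gamma).$$

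*Proof of Theorem 4.1.* Set
$$r_k=2^{-k}C_1r,\qquad \tau_k=\frac{r_k}{C_2\sqrt{d\log N}},\qquad M=C_2\sqrt d\log N.$$
By (b) and a union bound over coordinates, we can choose $C_2$ so that $\mathbb P(\|g(\theta;z)\|>M)\le N^{-40}$ for each $\theta\in\mathcal B_{1/L}$. We also require $\mathbb P(\tau_k\|\xi\|>r_k/2)\le N^{-40}$ for $\xi\sim N(0,I_d)$. Let $J$ be the largest integer with $r_J\ge C_3s$, where $C_3$ is a large constant chosen after $C_1$ and $C_2$. For large $c_1$ we have $1\le J\le C\log N$.

Starting from $\theta_0=\theta^*$, define for $k\in[J]$
$$o_k=\frac1N\sum_i\mathrm{clip}_M\big(g(\theta_{k-1};z_i)\big)+\tau_k\xi_k,\qquad\theta_k=\theta_{k-1}-H^{-1}\mathrm{clip}_{3r_k}(o_k).$$
The point $\theta_k$ is a function of $O_k=(o_1,\dots,o_k)$ alone. Deterministically, for large $c_1$,
$$\|\theta_k-\theta_{k-1}\|\le3Lr_k,\qquad\|\theta_k-\theta^*\|\le3LC_1r\le\rho.\tag{5.1}$$
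Lemma 5.3 applies with $D=2M/N$ and $\beta\le Cs/(r_k\sqrt{\log N})$. Hence $O_k$ is $\varepsilon_k$-private with $\varepsilon_k=Cs/r_k$, and $\varepsilon_k\le1$ for large $C_3$.

**The path ends at an approximate solution.** By Lemma 5.4(i) and a union bound, with probability at least $1-N^{-19}$ three things hold: the event of Lemma 5.2 occurs, $\mathrm{clip}_M$ never acts, and $\tau_k\|\xi_k\|\le r_k/2$ for all $k$. On this event we show by induction that $\|\hat g(\theta_k)\|\le r_k$.

The case $k=0$ is part of Lemma 5.2. If the bound holds for $k-1$, then $\|o_k\|\le2r_k+r_k/2$, so $o_k$ is not clipped. Therefore $\hat g(\theta_{k-1})+H(\theta_k-\theta_{k-1})=-\tau_k\xi_k$. By Lemma 5.2, condition (a), (5.1) and $r^2\le s$,
$$\|\hat g(\theta_k)\|\le r_k/2+C(\sqrt{sr_k}+s)\le r_k,$$
where the last step uses $r_k\ge C_3s$. Thus $\bar\theta=\theta_J$ satisfies $\|\hat g(\bar\theta)\|\le2C_3s$.

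**Bounding the increments.** Let $u=H^{-\top}v/\|H^{-\top}v\|$ and
$$f_k(O_k,z)=u^\top\big(g(\theta_k;z)-g(\theta_{k-1};z)\big).$$
For every value of $O_k$, (c) and (5.1) give $\mathbb E_z|f_k|\le3L^2r_k$. By (b), there is $b=C\log N$ with $\mathbb P_z(|f_k|>b)\le N^{-40}$ and $\mathbb E_z|f_k|\mathbb 1\{|f_k|>b\}\le CN^{-20}$.

Apply Lemma 5.4(i) to the set $\{|f_k|>b\}$, and Lemma 5.4(ii) to $f_k\mathbb 1\{|f_k|\le b\}$. With probability at least $1-2N^{-20}$,
$$\big|u^\top(Z(\theta_k)-Z(\theta_{k-1}))\big|\le C\Big(\varepsilon_kr_k+\sqrt{\frac{r_k}N}\log N+\frac{\log^2N}N\Big)\le C\Big(s+\sqrt{\frac{r_k}N}\log N\Big).$$
Summing over $k$ gives
$$\big|u^\top(Z(\bar\theta)-Z(\theta^*))\big|\le C\big(s+\sqrt{r/N}\big)\log N=C\Delta_N.$$
Since $Z(\theta^*)=\hat g(\theta^*)$, we have the identity
$$H(\bar\theta-\theta^*)+\hat g(\theta^*)=\hat g(\bar\theta)-\big[G(\bar\theta)-H(\bar\theta-\theta^*)\big]-\big[Z(\bar\theta)-Z(\theta^*)\big].$$
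The first two terms on the right have norm at most $Cs$. Multiplying by $v^\top H^{-1}$ gives
$$\big|v^\top\big(\bar\theta-\theta^*+H^{-1}\hat g(\theta^*)\big)\big|\le C\Delta_N.\tag{5.2}$$

**Passing to all points.** Let $\theta\in\mathcal B_\rho$, $h=\theta-\bar\theta$ and $\kappa\in(0,1]$. We have $\|\theta-\theta^*\|^2\le2\|h\|^2+Cs$. Lemma 5.2, condition (a) and Young's inequality therefore give
$$\|\hat g(\theta)-Hh\|\le(\kappa+2L\|h\|)\|h\|+Cs/\kappa.\tag{5.3}$$
Take $\kappa=1/(4L)$. Since $\|h\|\le2\rho$, the first term on the right is at most $\|h\|/(2L)$, while $\|Hh\|\ge\|h\|/L$. Hence $\|h\|\le2L\|\hat g(\theta)\|+Cs$. Together with (5.2), this proves (4.1).

The failure probabilities sum to at most $N^{-10}$. The conclusion does not involve the noise $\xi_k$, so it holds with at least the same probability over the sample alone. $\square$

*Proof of Theorem 4.2.* We work on the event of the preceding proof.

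For (i), the Clarke subdifferential at $\theta$ is the convex hull of limits of gradients along sequences that tend to $\theta$ and avoid any given null set (Clarke, 1983, Theorem 2.5.1). By Lemma 5.2 and the continuity of $G$, each such limit is within $Cs$ of $\hat g(\theta)$. If the hull contains zero, then $\|\hat g(\theta)\|\le Cs$.

For (ii), use the norm $|h|=\|A^{-1/2}h\|$, which is within a factor $\sqrt L$ of $\|h\|$. The spectrum of $A^{1/2}HA^{1/2}$ lies in $[L^{-2},1]$, so $|(I-AH)h|\le(1-L^{-2})|h|$. One step maps $h=\theta-\bar\theta$ to
$$h^+=(I-AH)h-(\hat A(\theta)-A)Hh-\hat A(\theta)\big(\hat g(\theta)-Hh\big).$$
By (3.1) and (5.3),
$$|h^+|\le\big(1-L^{-2}+C(\kappa+|h|+r)\big)|h|+Cs/\kappa.$$
Choose $\kappa$ and $c$ small, and then $c_1$ large. The region $|h|\le c$ then lies in $\mathcal B_\rho$, contains a ball $\mathcal B_{c_4}$, and is mapped into itself with $|h^+|\le(1-L^{-2}/2)|h|+Cs$. After $c_5\log N$ steps we have $|h|\le Cs$, and (5.3) gives $\|\hat g(\theta^T)\|\le Cs$. $\square$

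*Proof of Corollary 4.4.* The variables $Y_i=-v^\top H^{-1}g(\theta^*;z_i)$ are centered, with variance $\sigma_v^2$ and bounded third absolute moment. By Theorem 4.1, with probability at least $1-p-N^{-10}$, the statistic $\sqrt N\,v^\top(\hat\theta-\theta^*)$ is within $C\sqrt N\Delta_N$ of $N^{-1/2}\sum_iY_i$. The Berry–Esseen theorem gives the first claim.

The function $\omega g(\theta;z)$ of the observation $(\omega,z)$ satisfies Assumption 3.1 with constant $2L$ and the same $H$. Subtracting the two expansions gives
$$\sqrt N\,v^\top(\hat\theta^\flat-\hat\theta)=N^{-1/2}\sum_i(\omega_i-1)Y_i+o_P(1).$$
By Markov's inequality, the remainder is also negligible conditionally on the data. Given the data, the leading term is a Rademacher sum. Its variance is $\sigma_v^2+o_P(1)$, and its Berry–Esseen ratio is $\sum_i|Y_i|^3/(\sum_iY_i^2)^{3/2}=O_P(N^{-1/2})$. $\square$

*Proof of Theorem 4.7.* Stationarity, sub-Gaussianity and conditions (i)–(iii) are immediate. For $h=(h_+,h_-)$, formula (B.4) gives
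$$h^\top Hh=\tfrac12\|h\|^2-\tfrac12\Big[\tfrac14(h_{+,1}+h_{-,1})^2+a^2\|h_+^\perp-h_-^\perp\|^2\Big],$$
where $\perp$ denotes the last $n$ coordinates. Thus $I/4\preceq H\preceq I/2$ when $a\le1/2$. The matrix $H$ preserves the span of the two first coordinates, and on that span $g(\theta^*;x)$ has covariance $I/24$. Hence $\sigma_v^2\ge1/6$.

The growth conditions give $\gamma\to0$ and $N^{-1/2}=o(\gamma)$. Take the labels of Lemma 5.5, and set
$$\bar x=\frac1N\sum_ix_i,\qquad q_0=\frac1N\sum_iy_i,\qquad q=\frac1N\sum_iy_ix_i=\Big(q_1,\frac b{2a}\Big).$$
There is a deterministic $B=o(\sqrt\gamma)$ such that, with probability tending to one, $\max_i|b^\top w_i|\le B$ and $y_i=\mathrm{sign}(U_i)$ whenever $|U_i|>B$. Since $\mathbb E|U|\mathbb 1\{|U|\le B\}=B^2/2$, we get $q_1=\frac12+o_P(\gamma)$. Also $\|b\|^2=\frac\alpha N\sum_iy_ib^\top w_i\le\alpha B$, so $\|b/(2a)\|=o_P(1)$. Gaussian tail bounds give $\|\bar x\|=o_P(1)$ and $\max_i|\bar x^\top x_i|=o_P(1)$. Finally,
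$$q^\top\bar x=q_1\bar x_1+\tfrac12b^\top\bar w=o_P(\gamma).$$

The means of the two label classes are $\mu_\pm=(\bar x\pm q)/(1\pm q_0)$. They satisfy $\|\mu_\pm-\mu_\pm^*\|=o_P(1)$. The difference $\|x_i-\mu_-\|^2-\|x_i-\mu_+\|^2$ is a positive multiple of
$$(q-q_0\bar x)^\top\Big(x_i-\frac{\bar x-q_0q}{1-q_0^2}\Big)=\frac{U_i+b^\top w_i}2+\frac{q_0}4+o_P(\gamma),$$
where the error is uniform in $i$. Multiplied by $y_i$, the right side is at least $\gamma/3-\gamma/16-o_P(\gamma)$, which is positive with probability tending to one.

Every sample is then strictly closer to the mean of its own class, so $(\mu_+,\mu_-)$ is a fixed point of Lloyd's algorithm. Near this point the empirical loss equals a strictly convex quadratic that is minimized there. Its first coordinate is
$$\mu_{+,1}=\frac{\bar x_1+q_1}{1+q_0}=\frac12-\frac{\omega\lambda}2+o_P(\gamma).$$
Since $\lambda/2>n/(8N\log^2N)$, the two choices of $\omega$ give $\theta'$ and $\theta''$. $\square$

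## 6 Conclusions and Future Work

We proved that nonconvexity and jumps in the gradient cost only logarithmic factors in the dimension allowed for normal inference. For $K$-means, the quadratic threshold is optimal if the guarantee is to cover all nearby local minimizers.

Several questions remain. The upper and lower bounds differ by logarithms, and we have not tracked the dependence on $K$. We have no matching lower bound for ReLU networks. It would also be useful to know whether a particular solution, such as the global minimizer, remains normal around its own mean beyond the quadratic threshold.

## A Proofs of Technical Lemmas in Section 5

### A.1 Proof of Lemma 5.2

Let $\zeta=N^{-3}$. Take a $\zeta$-net $\mathcal N$ of $\mathcal B_{1/L}$ with at most $(3N^3)^d$ points, and a $1/2$-net $\mathcal U$ of the unit sphere with at most $5^d$ points. For $\theta,\theta'\in\mathcal N$ and $u\in\mathcal U$, consider
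$$X=u^\top\big(g(\theta;z)-g(\theta';z)\big),\qquad X'=\sup_{\|\theta''-\theta\|\le\zeta}\big|u^\top(g(\theta'';z)-g(\theta;z))\big|.$$
By (b), both satisfy the tail condition of Lemma C.1. By (c) and (d), $\mathbb E|X|\le L\|\theta-\theta'\|$ and $\mathbb EX'\le L/N$.

Apply Lemma C.1 with $t=Cd\log N$ and take a union bound. With probability at least $1-N^{-21}$, all net points satisfy
$$|u^\top(Z(\theta)-Z(\theta'))|\le C\big(\sqrt{s\|\theta-\theta'\|}+s\big),$$
and every $X'$ has empirical mean at most $Cs$. The latter bound shows that replacing any point by its nearest net point changes $u^\top Z$ by at most $Cs$. The uniform bound follows from $\|h\|\le2\max_{u\in\mathcal U}|u^\top h|$.

Finally, Bernstein's inequality for sub-exponential variables and a union bound over $\mathcal U$ give $\|\hat g(\theta^*)\|\le C(r+r^2)\le C_1r$ with probability at least $1-N^{-21}$. $\square$

### A.2 Proof of Lemma 5.3

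This is the standard composition bound for Gaussian noise (Bun and Steinke, 2016). Under $S$, the log-likelihood ratio against a neighboring sample $S'$ equals $\sum_j(a_j^\top\xi_j+\|a_j\|^2/2)$, where
$$a_j=\big(F_j(o_{<j};S)-F_j(o_{<j};S')\big)/\tau_j.$$
Each $a_j$ is determined by the past and has norm at most $D/\tau_j$. Hence $\mathbb E\exp(t\sum_ja_j^\top\xi_j)\le e^{t^2\beta^2/2}$. The log-likelihood ratio therefore exceeds $\beta^2/2+\beta\sqrt{80\log N}$ with probability at most $N^{-40}$. This probability bounds the integral in Definition 5.1. $\square$

### A.3 Proof of Lemma 5.4

Let $P$ be the law of $z$, and let $p_i(o\mid z_1,\dots,z_i)$ be the density of $O$ given the first $i$ samples. Put $\mathcal F_i=\sigma(O,z_1,\dots,z_i)$. By Bayes' rule, the law of $z_i$ given $\mathcal F_{i-1}$ is $\Lambda_i(z)P(dz)$, where
$$\Lambda_i(z)=\frac{p_i(O\mid z_{<i},z)}{p_{i-1}(O\mid z_{<i})}.$$
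Average Definition 5.1 over $z_{>i}$ and over one of the two versions of the $i$-th sample. By Jensen's inequality, both $\int(p_i-e^\varepsilon p_{i-1})_+\,do$ and $\int(p_{i-1}-e^\varepsilon p_i)_+\,do$ are at most $N^{-40}$. Therefore
$$\Gamma_i=\int\big[(\Lambda_i-e^\varepsilon)_++(e^{-\varepsilon}-\Lambda_i)_+\big]dP\qquad\text{satisfies}\qquad\mathbb E\Gamma_i\le2N^{-40}.$$
Part (i) follows, because $\mathbb P((O,z_i)\in E\mid\mathcal F_{i-1})\le e^\varepsilon N^{-40}+\Gamma_i$.

For (ii), let $X_i=f(O,z_i)$. Since $|\Lambda_i-1|\le2\varepsilon+(\Lambda_i-e^\varepsilon)_++(e^{-\varepsilon}-\Lambda_i)_+$, we have
$$\big|\mathbb E[X_i\mid\mathcal F_{i-1}]-\mathbb E_zf(O,z)\big|\le2\varepsilon q+b\Gamma_i,\qquad\mathbb E[X_i^2\mid\mathcal F_{i-1}]\le3qb+b^2\Gamma_i.$$
By Markov's inequality, $\sum_i\Gamma_i\le1$ with probability at least $1-2N^{-39}$. On that event, the martingale $\sum_i(X_i-\mathbb E[X_i\mid\mathcal F_{i-1}])$ has predictable variation at most $3Nqb+b^2$. Its increments are bounded by $2b$. By Lemma C.2, its absolute value is at most $C(\sqrt{Nqb\log N}+b\log N)$, except with further probability $N^{-21}$. Adding the bound $2N\varepsilon q+b$ on the total drift and dividing by $N$ proves (ii). $\square$

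### A.4 Proof of Lemma 5.5

Let $\lambda_k=2^{-k}$, and define $J$ by $\lambda_J=\lambda$. We label the samples in stages, starting with those far from the boundary.

Set $I_0=[N]$, $U_i^0=U_i$ and $\delta_0=0$. At stage $k\in[J]$, compute for each $i\in I_{k-1}$
$$U_i^k=U_i^{k-1}+\mathrm{clip}_{\lambda_k}(\delta_{k-1}^\top w_i).$$
If $|U_i^k|\le\lambda_k$, keep $i$ in $I_k$. Otherwise give it the label $y_i=\mathrm{sign}(U_i^k)$. At stage $J+1$, give every $i\in I_J$ the label $\omega$. Let $y_i^k$ equal $y_i$ if $i$ is labeled at stage $k$, and zero otherwise. After each stage set $\delta_k=\frac\alpha N\sum_iy_i^kw_i$, so that $b=\sum_{k\le J+1}\delta_k$.

**The law of the unlabeled samples.** Let $\mathcal G_k$ be generated by $I_1,\dots,I_k$ and the samples outside $I_k$. It determines $\delta_1,\dots,\delta_k$. We claim that, given $\mathcal G_k$, the pairs $(U_i^k,w_i)$ with $i\in I_k$ are i.i.d. with law $\mathrm{Unif}[-\lambda_k,\lambda_k]\otimes N(0,I_n)$.

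This is true for $k=0$. Suppose it holds for $k-1$. Given $\mathcal G_{k-1}$ and $w_i$, the variable $U_i^k$ is uniform on an interval of length $4\lambda_k$ that contains $[-\lambda_k,\lambda_k]$. So $i$ is kept with probability $1/2$ whatever $w_i$ is, and if it is kept then $U_i^k$ is uniform. This proves the claim.

In particular, $|I_k|$ is binomial with mean $N\lambda_k$. With probability tending to one, $|I_k|=(1+o(1))N\lambda_k$ for all $k\le J$, and $\gamma_i:=\alpha\|w_i\|^2/N=(1+o(1))\gamma$ for all $i$.

For $k\le J$ and $l\in I_{k-1}$, the same description gives $\mathbb E[y_l^k\mid\mathcal G_{k-1},w_l]=\mathrm{clip}_{\lambda_k}(\delta_{k-1}^\top w_l)/\lambda_{k-1}$. Gaussian integration by parts yields
$$\mathbb E[y_l^kw_l\mid\mathcal G_{k-1}]=\beta_k\delta_{k-1}/\lambda_{k-1}\quad\text{for some }\beta_k\in[0,1].$$
This also holds for $k=J+1$, with $\beta_k=0$.

**The effect of one stage.** Fix $i\in[N]$, and condition on $\mathcal G_{k-1}$ and $x_i$. The terms $y_l^kw_i^\top w_l$ with $l\in I_{k-1}\setminus\{i\}$ are i.i.d., with sub-Gaussian norm at most $C\|w_i\|$. By Hoeffding's inequality and a union bound, with probability tending to one, for all $i$ and all $k\le J+1$,
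$$|w_i^\top\delta_k-\gamma_iy_i^k|\le2\alpha|w_i^\top\delta_{k-1}|+\eta\sqrt{\gamma\lambda_k},\qquad\eta=C\sqrt{\alpha\log N}\to0.$$
We have $\alpha=o(\eta)$ and $\gamma\le16\lambda_k$. Induction on $k$ therefore gives
$$|w_i^\top\delta_k-\gamma_iy_i^k|\le2\eta\sqrt{\gamma\lambda_k}\le8\eta\lambda_k.\tag{A.1}$$

**The margins.** If $i\in I_{k-1}$, then $|w_i^\top\delta_{k-1}|<\lambda_k$ by (A.1), so the clipping never acts. If $i$ is labeled at stage $k\le J$, then
$$y_i(U_i+b^\top w_i)=|U_i^k|+\sum_{l\ge k}y_iw_i^\top\delta_l\ge\lambda_k+\gamma_i-16\eta\lambda_k\ge\gamma_i.$$
If $i\in I_J$, the same quantity is at least $\gamma_i-\lambda-o(\gamma)\ge(3/4-o(1))\gamma$. This proves the first assertion. Summing (A.1) over $k$ gives $|b^\top w_i|\le2\gamma+C\eta\sqrt\gamma=o(\sqrt\gamma)$. The same bound holds for $b'=b-\delta_{J+1}$.

**The averages.** Multiply the samples by independent random signs. This preserves their law and leaves $I_k$ and $\delta_k$ unchanged for $k\le J$. It multiplies each $b'^\top w_i$, and each $y_i$ with $i\notin I_J$, by the corresponding sign. Hence $\sum_ib'^\top w_i$ and $\sum_{i\notin I_J}y_i$ are $O_P(\sqrt N)=o_P(N\gamma)$.

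The remaining labels sum to $\omega|I_J|=(1+o_P(1))\omega N\lambda$. By (A.1), $|\delta_{J+1}^\top\bar w|\le2\gamma|I_J|/N+8\eta\lambda=o_P(\gamma)$. This proves the last two assertions. $\square$

## B Proof of Proposition 4.5

### B.1 Moving boundaries

For a unit vector $e$, write $x=x^\parallel e+x^\perp$. For an affine function $T=t+b^\top x^\perp$, put $\|T\|_*=|t|+\|b\|$. Suppose that $x$ is $L_0$-sub-Gaussian with density at most $L_0$ along $e$, and that $\|T\|_*,\|T'\|_*,\zeta\le C$. Then for unit vectors $u,u'$,

$$\mathbb E\big[(1+|u^\top x|)(1+|u'^\top x|)\mathbb 1\{x^\parallel\text{ is between }T\text{ and }T'\}\big]\le C\|T-T'\|_*,\tag{B.1}$$

$$\mathbb E\big[(1+\|x\|)^2\mathbb 1\{|x^\parallel-T|\le\zeta(1+\|x^\perp\|)\}\big]\le C\zeta m^{3/2}.\tag{B.2}$$

To see this, condition on $x^\perp$. The event in (B.1) has conditional probability at most $L_0|T-T'|$, and on it $|u^\top x|\le|u^\top x^\perp|+|T|+|T'|$. Hölder's inequality gives (B.1). The event in (B.2) has conditional probability at most $2L_0\zeta(1+\|x^\perp\|)$, and on it $\|x\|\le C(1+\|x^\perp\|)$. This gives (B.2).

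In both models, every boundary has the form $x^\parallel=T(\theta)$. For a pair of centers take $e=e_{jk}$, and for a neuron take $e=w_j^*/\|w_j^*\|$. Then, respectively,
$$T(\theta)=\frac{\frac12(\|\mu_j\|^2-\|\mu_k\|^2)-(\mu_j-\mu_k)^\top x^\perp}{(\mu_j-\mu_k)^\top e},\qquad T(\theta)=-\frac{w_j^\top x^\perp}{w_j^\top e}.$$
For large $L$ the denominators are bounded below on $\mathcal B_{1/L}$. So the coefficients of $T(\theta)$ and their first two derivatives in $\theta$ are bounded by $C$. We take $L$ large enough to dominate all constants below.

### B.2 ReLU networks

Write $\phi_\theta=\phi(\theta;x)$, and let $u_j$ be the blocks of $u$. For $\|\theta''-\theta\|\le1/d$,
$$|u^\top g(\theta'';z)|\le\big(|f_\theta(x)-y|+C\|x\|/d\big)\sum_j|u_j^\top x|.$$
The right side is a product of two sub-Gaussian variables, which gives (b). Next,
$$g(\theta';z)-g(\theta;z)=(f_{\theta'}-f_\theta)\phi_{\theta'}+(f_\theta-y)(\phi_{\theta'}-\phi_\theta).$$
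In the first term, $|f_{\theta'}-f_\theta|\le\sum_j|(w_j'-w_j)^\top x|$. The second term vanishes unless $x^\parallel$ is between $T(\theta)$ and $T(\theta')$ for some neuron. Since $\epsilon$ is independent of $x$, (B.1) gives (c) and (B.2) gives (d).

For (a), let $h=\theta-\theta^*$, and let $D_j$ be the indicator that neuron $j$ switches between $\theta^*$ and $\theta$. Then $f_\theta-f_{\theta^*}=\phi_{\theta^*}^\top h+R$ with $|R|\le\sum_j|h_j^\top x|D_j$. Hence
$$G(\theta)-Hh=\mathbb E\big[(f_\theta-f_{\theta^*})(\phi_\theta-\phi_{\theta^*})+R\phi_{\theta^*}\big].$$
Its inner product with $u$ is at most $2\sum_{j,k,l}\mathbb E|h_j^\top x||u_l^\top x|D_k$, which is at most $C\|h\|^2$ by (B.1).

### B.3 K-means

Condition (b) follows from $|u^\top g|\le C+\sum_j|u_j^\top x|$. If $x$ lies in the same cell under $\theta$ and $\theta'$, then $\|g(\theta;x)-g(\theta';x)\|\le\|\theta-\theta'\|$. Otherwise $x^\parallel$ is between $T(\theta)$ and $T(\theta')$ for some pair of centers. So (B.1) and (B.2) give (c) and (d). They also show that the cell probabilities $p_j(\theta)$ are $C$-Lipschitz. Write $p_j=p_j(\theta^*)$.

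For (a), fix $j$ and a unit vector $u\in\mathbb R^m$. Let $h=\theta-\theta^*$, and let $\chi(\theta)$ be the indicator that $x$ lies in cell $j$. Since $G(\theta^*)=0$,
$$u^\top G_j(\theta)=p_ju^\top h_j+\mathbb E\big[u^\top(\mu_j^*-x)(\chi(\theta)-\chi(\theta^*))\big]+O(\|h\|^2).$$
For $k\ne j$, we use the following notation:

- $T_k$ is the threshold $T(\theta)$ of the pair $(j,k)$.
- $D_k=\mathbb 1\{e_{jk}^\top x>T_k\}-\mathbb 1\{e_{jk}^\top x>t_{jk}\}$.
- $x^{(k)}$ is the projection of $x$ on the bisector of $\mu_j^*$ and $\mu_k^*$.
- $\pi_k=\prod_{l\ne j,k}\mathbb 1\{e_{jl}^\top x^{(k)}>t_{jl}\}$.

Put $Y=\sum_k|T_k-t_{jk}|$, and let $E$ be the event that $|e_{jk}^\top x-t_{jk}|\le Y$ for at least two indices $k$. Outside $E$ at most one $D_k$ is nonzero, and in that case moving $x$ to $x^{(k)}$ crosses no other bisector of cell $j$. Hence $\chi(\theta)-\chi(\theta^*)=\sum_kD_k\pi_k$ almost surely outside $E$. On $E$ the two sides differ by at most $K$.

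To bound the contribution of $E$, fix the two indices $k,l$. Write $x=x'+x''$, with $x'$ in the span of $e_{jk},e_{jl}$ and $x''$ orthogonal to it. Let $Y''$ be $Y$ evaluated at $x''$. On the event in question, (iii) gives $\|x'\|\le C(1+Y)$, and we always have $Y\le Y''+C\|h\|\|x'\|$. For small $\|h\|$ it follows that $Y\le\tilde Y:=2Y''+C\|h\|$. Given $x''$, the event confines $x'$ to a parallelogram of area at most $C\tilde Y^2$. Its contribution is therefore at most
$$C\,\mathbb E\big[\tilde Y^2(1+|u^\top x''|+\tilde Y)\big]\le C\|h\|^2.$$

Now let $f_k$ be the density of $x$ along $e_{jk}$. By (ii), $|f_k(t)-f_k(t_{jk})|\le L_0^2|t-t_{jk}|$ for all $t$. Integrating over $e_{jk}^\top x$ from $t_{jk}$ to $T_k$ gives
$$\mathbb E\big[u^\top(\mu_j^*-x)D_k\pi_k\big]=-\mathbb E\big[\pi_kf_k(t_{jk})\,u^\top(\mu_j^*-x^{(k)})(T_k-t_{jk})\big]+O(\|h\|^2).\tag{B.3}$$
Up to an affine function of norm $O(\|h\|^2)$, the difference $T_k-t_{jk}$ equals $Q_{jk}/\|\mu_j^*-\mu_k^*\|$, where
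$$Q_{jk}=h_j^\top(\mu_j^*-x^{(k)})-h_k^\top(\mu_k^*-x^{(k)}).$$
This is linear in $h$, which proves the expansion in (a). By dominated convergence, $G$ is the gradient of the population loss near $\theta^*$. So its derivative $H$ is the Hessian and is symmetric. For $K=2$, with $j=1$, the expansion gives
$$h^\top Hh=p_1\|h_1\|^2+p_2\|h_2\|^2-\frac{\mathbb E[f_2(t_{12})Q_{12}^2]}{\|\mu_1^*-\mu_2^*\|}.\tag{B.4}$$

### B.4 Admissibility

For gradient descent take $A=\eta I$. For Lloyd's algorithm let $A$ have blocks $I/p_j$, so that $A\succeq I$. Keeping the partition of $\theta^*$ fixed shows that the population loss at $\theta^*+h$ exceeds its value at $\theta^*$ by at most $\frac12\sum_jp_j\|h_j\|^2$. Thus $H\preceq A^{-1}$, and in particular $p_j\ge1/L_0$.

The cells are intersections of $K-1$ halfspaces, so they form a class of VC dimension $O(d)$. The Vapnik–Chervonenkis inequality gives $\sup_{\theta,j}|\hat p_j(\theta)-p_j(\theta)|\le Cr$ with probability at least $1-N^{-10}$. Since $p_j(\theta)$ is Lipschitz, (3.1) follows. $\square$

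## C Additional Lemmas

**Lemma C.1.** Let $X_1,\dots,X_N$ be i.i.d. copies of $X$, where $\mathbb Ee^{|X|/(2L)}\le2$ and $\mathbb E|X|\le q$. For $t>0$, with probability at least $1-2e^{-t}$,
$$\Big|\frac1N\sum_iX_i-\mathbb EX\Big|\le C\Big(\sqrt{\frac{(q+1/N)\,t\log N}N}+\frac{t\log N}N\Big).$$

*Proof.* Let $b=8L\log N$, so that $\mathbb P(|X|>b)\le2N^{-4}$. For integers $k\ge2$, the Cauchy–Schwarz inequality gives
$$\mathbb E|X|^k\le qb^{k-1}+2\,k!\,(4L)^kN^{-2}\le k!\,(q+1/N)(Cb)^{k-1}.$$
Apply Bernstein's inequality in its moment form (Boucheron et al., 2013, Theorem 2.10). $\square$

**Lemma C.2.** (Freedman, 1975) Let $M_N$ be a martingale started at zero, with increments bounded in absolute value by $b$ and predictable variation $V_N$. For $x,V>0$,
$$\mathbb P(|M_N|\ge x,\ V_N\le V)\le2\exp\Big(-\frac{x^2}{2(V+bx)}\Big).$$

## References

Asadi, A., Abbe, E. and Verdú, S. (2018). Chaining mutual information and tightening generalization bounds. *NeurIPS*.

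Avella-Medina, M., Bradshaw, C. and Loh, P.-L. (2023). Differentially private inference via noisy optimization. *Ann. Statist.*

Bassily, R., Nissim, K., Smith, A., Steinke, T., Stemmer, U. and Ullman, J. (2016). Algorithmic stability for adaptive data analysis. *STOC*.

Belloni, A., Chernozhukov, V., Chetverikov, D. and Fernández-Val, I. (2019). Conditional quantile processes based on series or many regressors. *J. Econometrics*.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Bun, M. and Steinke, T. (2016). Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*.

Clarke, F. H. (1983). *Optimization and Nonsmooth Analysis*. Wiley.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A. (2015). Preserving statistical validity in adaptive data analysis. *STOC*.

Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.

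Feldman, V., Koren, T. and Talwar, K. (2020). Private stochastic convex optimization: optimal rates in linear time. *STOC*.

Feldman, V. and Steinke, T. (2017). Generalization for adaptively-chosen estimators via stable median. *COLT*.

Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.*

He, X., Pan, X., Tan, K. M. and Zhou, W.-X. (2023). Smoothed quantile regression with large-scale inference. *J. Econometrics*.

He, X. and Shao, Q.-M. (2000). On parameters of increasing dimensions. *J. Multivariate Anal.*

Jung, C., Ligett, K., Neel, S., Roth, A., Sharifi-Malvajerdi, S. and Shenfeld, M. (2020). A new analysis of differential privacy's generalization guarantees. *ITCS*.

Kiefer, J. (1967). On Bahadur's representation of sample quantiles. *Ann. Math. Statist.*

Levrard, C. (2015). Nonasymptotic bounds for vector quantization in Hilbert spaces. *Ann. Statist.*

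Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Lu, Y. and Zhou, H. H. (2016). Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv preprint.

Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *Ann. Statist.*

Pakes, A. and Pollard, D. (1989). Simulation and the asymptotics of optimization estimators. *Econometrica*.

Pollard, D. (1982). A central limit theorem for k-means clustering. *Ann. Probab.*

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.*

Silva-Sánchez, D. and Lederman, R. R. (2025). An observation on Lloyd's k-means algorithm in high dimensions. arXiv preprint.

Telgarsky, M. and Vattani, A. (2010). Hartigan's method: k-means clustering without Voronoi. *AISTATS*.

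Volgushev, S., Chao, S.-K. and Cheng, G. (2019). Distributed inference for quantile regression processes. *Ann. Statist.*

Wang, P., Díaz, M. and Jiang, L. (2026). Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384.

Welsh, A. H. (1989). On M-processes and M-estimation. *Ann. Statist.*

Zhang, X., Yu, Y., Wang, L. and Gu, Q. (2019). Learning one-hidden-layer ReLU networks via gradient descent. *AISTATS*.

Zhong, K., Song, Z., Jain, P., Bartlett, P. L. and Dhillon, I. S. (2017). Recovery guarantees for one-hidden-layer neural networks. *ICML*.
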